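# Optimal Geodesic Curvature Constrained Dubins' Paths on Manifolds with a Lower Sectional Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a vehicle is considered that moves at unit speed on a complete $n$-dimensional Riemannian manifold, along paths of geodesic curvature at most $U$. Suppose that the sectional curvature is at least $-k^2$ and that $U>k\ge0$. The main result shows that any two configurations can be connected by a path whose length exceeds the distance between their locations by at most a constant depending only on $n$, $k$, and $U$. For $k=0$, the constant is $300\,n\ln(8n)/U$. No upper curvature bound or injectivity radius bound is needed, and the condition $U>k$ cannot be relaxed. If the sectional curvature is at least $1$ and $U\ge 11n\ln(8n)$, the unit sphere is shown to be a worst case for the problem with free terminal orientation. This gives a sharp form of Bonnet's diameter theorem for a Dubins vehicle. For $n\ge4$, both results fail if sectional curvature is replaced by Ricci curvature.

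## I. Introduction

Motion planning for a fixed-wing aircraft, or for any vehicle that cannot stop or turn in place, is commonly posed using the model of Dubins [1]. In this model, the speed is one and the curvature of the path is at most $U$. In the plane, the optimal paths are known for both fixed [1] and free [2] terminal orientation. The cost of the turning constraint is also known: in [3], it was shown that the optimal length exceeds the Euclidean distance by at most $7\pi/(3U)$.

Surfaces of constant curvature were considered in [4], and the unit sphere was studied further in [5]–[8]. On the sphere, a tight turn has radius $r=1/\sqrt{1+U^2}$. For free terminal orientation and $r\le\frac12$, Kumar, Darbha, Manyam, Tran, and Casbeer [6] showed that the optimal path is of type $CG$ or $CC$, possibly degenerate. Here, $C\in\{L,R\}$ is a tight left or right turn and $G$ is a great circular arc. The abnormal case was completed in [7], where the range was also extended to $r\le\frac{\sqrt3}{2}$. These studies use the symmetry of the surface to integrate the equations of Pontryagin's principle.

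Less is known for variable curvature. The closest work is that of Chitour and Sigalotti [9]. They showed that any two configurations can be connected, for every $U>0$, on a complete surface that is compact, asymptotically flat, or of bounded nonnegative curvature outside a compact set. Nonpositive curvature was treated in [10]. These theorems concern the existence of a path. None of the surveyed studies bounds its length using only a lower bound on the curvature. The difficulty is greatest when the manifold is much smaller than $1/U$, since the vehicle can then only perturb a geodesic flow about which nothing is assumed.

The main contributions of this paper are as follows.

1. If the sectional curvature is at least $-k^2$ and $U>k$, the cost of the turning constraint is bounded in terms of $n$, $k$, and $U$ alone.
2. If the sectional curvature is at least $1$, the problem of [6] serves as a comparison model. For $r\le\frac12$, a location farther away than $2\arcsin r$ is reached no later than the corresponding location on the unit sphere. For $U\ge11n\ln(8n)$, every location is reached within the worst-case length for the unit sphere, which is computed.
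3. For $n\ge4$, a positive lower bound on the Ricci curvature gives no bound on the optimal length. Hence, Myers' extension of Bonnet's theorem has no counterpart for a Dubins vehicle in these dimensions.

Distant targets are handled by a steering argument. Small manifolds are handled by a volume growth estimate, which rests on an entropy inequality on the unit tangent bundle. Deriving travel times from incompressibility and isoperimetry is an idea used in [11] for a swimmer in a current. The optimal transport step in the entropy inequality follows Serre's method for positive symmetric tensors [12]. A version of his inequality on manifolds appears in [13], and a related use of transport for Langevin dynamics appears in [14].

## II. Problem Formulation

Let $M$ be a smooth, complete, connected Riemannian manifold without boundary, of dimension $n\ge2$. Its distance is denoted by $d$ and its sectional curvature by $\sec$. A configuration is an element $z=(p,v)$ of the unit tangent bundle $SM$. A path is *admissible* if it is generated by an orthonormal frame satisfying

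$$
\mathbf X'=\mathbf T,\qquad \nabla_s\mathbf T=\sum_{i=1}^{n-1}u_i\mathbf N_i,\qquad \nabla_s\mathbf N_i=-u_i\mathbf T, \tag{1}
$$

where the control $u$ is measurable and $|u|\le U$. These are the unit speed paths with geodesic curvature at most $U$. On the unit sphere $S^2$, (1) is the model of [5], [6].

Let $\tau(z,z')$ be the infimum of the lengths of admissible paths from $z$ to $z'$. For $q\in M$, let $\tau(z,q)$ be the same infimum with final location $q$ and free terminal orientation. By Filippov's theorem, admissible paths of bounded length that start in a compact set form a compact family. Hence, $\tau$ is lower semicontinuous, and it is attained when finite.

For a fixed target $q$, define the range $\rho(z)=d(p,q)$. Define the bearing $\theta(z)\in[0,\pi]$ as the smallest angle between $v$ and a minimizing geodesic from $p$ to $q$, with $\theta=0$ if $p=q$. The function $\theta$ is lower semicontinuous. By the first variation formula, the right derivative of $\rho$ along an admissible path, away from $q$, is

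$$
\rho'_+=-\cos\theta. \tag{2}
$$

The comparison theorems of Rauch and Toponogov, and the Hessian comparison theorem in the sense of upper barriers, will be used as given in [15].

## III. Characterizing the Optimal Path Length

The three results of the paper are stated first. Throughout, $r=1/\sqrt{1+U^2}$.

**Theorem 1.** *Let $\sec\ge-k^2$ with $k\ge0$, and let $z=(p,v)$ and $z'=(q,v')$ be any two configurations.*

*(a) If $V:=U-k>0$, then*

$$
\tau(z,z')\le d(p,q)+\frac{300\,n\ln(8n)}{V}\cosh^n\!\Big(\frac{34k}{V}\Big).
$$

*If, in addition, $d(p,q)\ge15/V$, then $\tau(z,z')\le d(p,q)+4\pi/V$.*

*(b) If $M$ is compact with diameter $D$, then for every $U>0$,*

$$
\tau(z,z')\le4\cosh^n(kD)\,\ln(8n)\Big(\frac{3\pi}{U}+2nD\Big).
$$

*For $k=0$, the factor $4$ can be replaced by $2$.*

**Theorem 2.** *Let $\sec\ge1$ and $r\le\frac12$.*

*(a) If $d(p,q)>2\arcsin r$, then $\tau(z,q)$ is at most the optimal length on the unit sphere $S^n$ for a target with the same range and bearing.*

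*(b) If $U\ge11n\ln(8n)$, then for all $z$ and $q$,*

$$
\tau(z,q)\le\tau^*:=\pi-\arcsin\frac1U+2r\arctan\frac1{\sqrt{1-2r^2}}.
$$

*Equality holds on the unit sphere for $\rho=\pi-\arcsin(1/U)$ and $\theta=\pi$.*

**Theorem 3.** *For every $n\ge4$, $U>0$, and $T>0$, there is a smooth metric on $S^n$ with $\mathrm{Ric}\ge n-1$ for which $\tau(z,q)>T$ for some $z$ and $q$.*

Theorem 1 is proved in Sections III-A and III-B, Theorem 2 in Section III-C, and Theorem 3 in Section III-D.

### A. Paths to a distant target

Two cases are treated together.

- **Case F:** $\sec\ge-k^2$ and $V=U-k>0$. Set $\kappa=0$, $\operatorname{tn}\rho=\rho$, and $\operatorname{ct}\rho=1/\rho$.
- **Case S:** $\sec\ge1$ and $V=U$. Set $\kappa=1$, $\operatorname{tn}=\tan$, and $\operatorname{ct}=\cot$.

Define a nondecreasing $C^1$ function $P(\theta)$ and a function $B(\rho,\theta)$ by

$$
V\operatorname{tn}\frac{P(\theta)}2=\sin\min\Big\{\theta,\frac\pi2\Big\},\qquad B=V-\sin\theta\operatorname{ct}\rho.
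$$

Thus, $P(\pi)=2/V$ in Case F and $P(\pi)=2\arcsin r$ in Case S. Let $\Omega$ be the region $0<\theta<\pi$, $\rho>P(\theta)$, with the further condition $\rho<\pi$ in Case S.

With $t=\operatorname{tn}(P/2)$, one has $\operatorname{ct}P=(1-\kappa t^2)/(2t)$, so that $\sin\theta\operatorname{ct}P\le V/2$. For $\theta\le\pi/2$, one also has $B(P,\theta)=V(1+\kappa t^2)/2$, and hence $P'B(P,\theta)=\cos\theta$. For $\theta\ge\pi/2$, $P'=0\ge\cos\theta$. Since $\operatorname{ct}$ is decreasing, it follows that

$$
B\ge V/2\quad\text{and}\quad P'B\ge\cos\theta\quad\text{on }\Omega. \tag{3}
$$

**Lemma 4.** *Let $\ell$ be a $C^1$ function on $\Omega$ such that*

$$
\ell\ge\rho,\qquad \ell_\theta\ge0,\qquad \ell_\rho\cos\theta+B\ell_\theta\ge1. \tag{4}
$$

*If $(\rho(z),\theta(z))\in\Omega$, then $\tau(z,q)\le\ell(\rho(z),\theta(z))$.*

*Proof.* Set $\ell(\rho,0)=\rho$, which keeps $\ell$ nondecreasing in $\theta$, and regard $\ell$ as a function of the configuration. Let $\mathcal K$ be the set of configurations with

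$$
\theta\le\theta(z),\qquad\rho\ge P(\theta)+\varepsilon\theta, \tag{5}
$$

where $\varepsilon>0$ is small enough that $z\in\mathcal K$. Since $\theta$ is lower semicontinuous, $\mathcal K$ is closed. In Case S, $\rho=\pi$ forces $M$ to be the unit sphere, and hence $\theta=0$. Therefore, in both cases, $(\rho,\theta)\in\Omega$ at every point of $\mathcal K$ with $\theta>0$.

The function $\ell$ is lower semicontinuous on $\mathcal K$. Where $\theta>0$, this follows from $\ell_\theta\ge0$, and where $\theta=0$, it follows from $\ell\ge\rho$.

Consider the pairs $(t,z_1)$ such that $z_1\in\mathcal K$ is reached from $z$ by an admissible path of length $t$ and

$$
t+(1+\varepsilon)\ell(z_1)\le(1+\varepsilon)\ell(z).
$$

They form a nonempty compact set. Choose a pair with maximal $t$. It is claimed that $\theta(z_1)=0$.

Suppose not, and let $\rho,\theta,B$ denote the values at $z_1$. Choose a minimizing direction to $q$ that makes the angle $\theta$ with the heading. Continue the path with a constant control of norm $U$ that initially turns toward this direction. The Hessian comparison theorem, together with $k\coth(k\rho)\le k+1/\rho$ in Case F, gives

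$$
\rho(s)\le\rho-s\cos\theta-\tfrac12s^2B\sin\theta+o(s^2).
$$

By (2), this can be written as

$$
\int_0^s\big(\cos\theta(s')-\cos\theta\big)\,ds'\ge\tfrac12s^2B\sin\theta-o(s^2).
$$

Hence, $\limsup_{s\downarrow0}(\cos\theta(s)-\cos\theta)/s\ge B\sin\theta$. Since $0<\theta<\pi$, there are $s_j\downarrow0$ and numbers $\hat\theta_j$ with

$$
\theta(s_j)\le\hat\theta_j=\theta-Bs_j+o(s_j),\qquad\rho(s_j)=\rho-s_j\cos\theta+o(s_j).
$$

By (3), $B>0$ and $(P'+\varepsilon)B>\cos\theta$. Thus, $(\rho(s_j),\hat\theta_j)$ satisfies (5) for large $j$. By (4),

$$
\ell(\rho(s_j),\hat\theta_j)\le\ell(z_1)-s_j+o(s_j).
$$

Both statements remain true when $\hat\theta_j$ is lowered to $\theta(s_j)$. Hence, for large $j$, the continued path ends in $\mathcal K$ and lowers $(1+\varepsilon)\ell$ by at least $s_j$. This contradicts the maximality of $t$, and the claim follows.

From $z_1$, a geodesic reaches $q$ in length $\ell(z_1)$. Therefore, $\tau(z,q)\le(1+\varepsilon)\ell(z)$. Letting $\varepsilon\to0$ completes the proof. ∎

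If $\ell$ extends continuously to $\theta=\pi$, the bound also holds for $\theta(z)=\pi$ and $\rho(z)>P(\pi)$. This follows by perturbing $v$ and using the lower semicontinuity of $\tau$.

In Case F, (3) shows that $\ell=\rho+\frac2V(\theta-\sin\theta)$ satisfies (4). Hence,

$$
\rho>\frac2V\quad\Longrightarrow\quad\tau(z,q)\le\rho+\frac2V(\theta-\sin\theta)\le\rho+\frac{2\pi}V. \tag{6}
$$

The excess $\frac2V(\theta-\sin\theta)$ is of third order in $\theta$. This will now be used to pass from free to fixed terminal orientation.

**Lemma 5.** *In Case F, if $d(p,q)\ge15/V$, then $\tau((p,v),(q,v'))\le d(p,q)+4\pi/V$.*

*Proof.* Scale the metric so that $V=1$, and let $t_0=6.4$, which exceeds $2\pi$. Consider admissible paths of length $t_0$, one starting from $(p,v)$ and one from $(q,-v')$. Choose such a pair $\gamma,\tilde\gamma$ that minimizes $d_*=d(\gamma(t_0),\tilde\gamma(t_0))$.

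Let $\rho(t)$ and $\theta(t)$ be the range and bearing of the target $\tilde\gamma(t_0)$ along $\gamma$. Then $\rho(t)\ge8.6-t>\max\{2,t_0-t\}$. The part of $\gamma$ after time $t$ can therefore be replaced by the initial part of an optimal path to this target. By minimality and (6),

$$
\rho(t_0)\le\rho(t)+2(\theta(t)-\sin\theta(t))-(t_0-t).
$$

Using (2), this becomes

$$
E(t):=\int_t^{t_0}(1-\cos\theta)\,ds\le2(\theta(t)-\sin\theta(t)).
$$

Define $\vartheta(t)\in[0,\pi]$ by $E=2(\vartheta-\sin\vartheta)$, so that $\vartheta\le\theta$. While $E>0$, the function $\vartheta$ is locally Lipschitz and satisfies

$$
\vartheta'=-\frac{1-\cos\theta}{2(1-\cos\vartheta)}\le-\frac12
$$

almost everywhere. Hence, $E(2\pi)=0$, that is, $\rho(2\pi)=(t_0-2\pi)+d_*$.

Fix a minimizing geodesic from $\gamma(t_0)$ to $\tilde\gamma(t_0)$. The arc $\gamma|_{[2\pi,t_0]}$ followed by this geodesic is a shortest curve, so it has no corner. The same argument applies at the other end. Thus, $\gamma$, the geodesic, and the reverse of $\tilde\gamma$ form an admissible path from $(p,v)$ to $(q,v')$ of length $2t_0+d_*$.

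It remains to bound $d_*$. Follow an optimal path from $(p,v)$ to $q$ for length $t_0$, arriving at a point $x$. By (6), $8.6\le d(x,q)\le d(p,q)+2\pi-t_0$. Next, follow an optimal path from $(q,-v')$ to $x$ for length $t_0$. By (6) again, this pair shows that $d_*\le d(p,q)+4\pi-2t_0$. ∎

### B. Paths on a compact manifold

In this subsection, $M$ is compact with diameter $D$ and $\sec\ge-k^2$, and $U>0$ is arbitrary. Let $dx$ and $dv$ be the volume measures on $M$ and on the fibers of $SM$, each normalized to have mass one. The Liouville measure $d\sigma=dx\,dv$ is preserved by the geodesic flow $\Phi_t$.

For a Lipschitz function $f$ on $SM$, let $\dot f$ be its derivative along this flow, and let $\nabla_vf$ be its gradient along the fiber. Functions on $M$ are also regarded as functions on $SM$. Define

$$
\Gamma=\cosh^n(kD),\qquad\nu=4n-3,\qquad\Lambda=\frac{3\pi}U+2nD.
$$

The problem is first reduced to an estimate for subsolutions of the Hamilton–Jacobi equation, which is a standard form of duality in optimal control.

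**Lemma 6.** *Suppose that $\max w-\min w\le T$ for every Lipschitz function $w$ on $SM$ satisfying*

$$
\dot w+U|\nabla_vw|\le1\quad\text{almost everywhere.} \tag{7}
$$

*Then $\tau(z,z')\le T$ for all $z,z'$.*

*Proof.* Fix metrics for which the projection from the orthonormal frame bundle to $SM$ is a Riemannian submersion. Consider finite chains of admissible arcs and jumps in $SM$. An arc costs its length, and a jump costs $j$ times the distance jumped. Let $w_j(z_1)$ be the infimum of the costs of chains from $z$ to $z_1$.

The function $w_j$ is $j$-Lipschitz, vanishes at $z$, and grows at rate at most one along admissible paths. Differentiating along constant controls gives (7). Hence, some chain from $z$ to $z'$ costs at most $T+1/j$. The total length of its jumps is at most $(T+1)/j$.

Two configurations can be lifted to frames at the same distance and driven by the same control. By Gronwall's inequality on the compact frame bundle, their distance then grows by a factor of at most $e^{ct}$ in time $t$, where $c$ depends only on $M$ and $U$. Applying this to each arc in turn removes the jumps. The result is an admissible path from $z$, of length at most $T+1/j$, that ends within $e^{c(T+1)}(T+1)/j$ of $z'$. The lemma follows from lower semicontinuity as $j\to\infty$. ∎

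To estimate the solutions of (7), the following result on optimal transport is used. It is restated from [16] and from Proposition 4.1 and Theorem 4.2 of [17].

**Lemma 7.** *Let $m$ be a probability density on $M$. There is a function of the form $\varphi(x)=\inf_y\big(\frac12d(x,y)^2-\tilde\varphi(y)\big)$ such that $\mathcal T(x)=\exp_x(-\nabla\varphi(x))$ carries $m\,dx$ to $dx$. For $m\,dx$-almost every $x$, the function $\varphi$ has a second-order expansion at $x$, the point $\mathcal T(x)$ is not in the cut locus of $x$, and*

$$
A:=\operatorname{Hess}\tfrac12d(\cdot,\mathcal T(x))^2-\operatorname{Hess}\varphi\ge0,\qquad m(x)=\det\big((d\exp_x)_{-\nabla\varphi}\big)\det A.
$$

For a Lipschitz probability density $f$ on $SM$, define

$$
m(x)=\int f\,dv,\qquad H_x=\int m\ln m\,dx,\qquad H_v=\int f\ln\frac fm\,d\sigma.
$$

Then $\int f\ln f\,d\sigma=H_x+H_v$. The next lemma shows that a nearly invariant density cannot be highly concentrated in location unless it is also concentrated in heading.

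**Lemma 8.** *For every such $f$, there is a $D$-Lipschitz function $\psi$ on $M$ with*

$$
H_x\le\ln\Gamma+2H_v+n\ln\Big(1+\int\dot f\,\dot\psi\,d\sigma\Big).
$$

*Proof.* Take $\varphi$ from Lemma 7. Let $\lambda=kD\coth(kD)\ge1$, with $\lambda=1$ if $k=0$, and set $\psi=\varphi/\lambda$. Each function $\frac12d(\cdot,y)^2$ is $D$-Lipschitz and has Hessian at most $\lambda I$ in the barrier sense. Hence, $\psi$ is $D$-Lipschitz, and $\psi-s^2/2$ is concave along every unit speed geodesic.

Let $Q=I-\operatorname{Hess}\psi$. Then $0\le A\le\lambda Q$. By Rauch's theorem, the determinant of $d\exp_x$ in Lemma 7 is at most $(\sinh(kD)/(kD))^{n-1}$. Therefore,

$$
m(x)\le\Gamma\det Q(x). \tag{8}
$$

Fix $x$ with $m(x)>0$ at which (8) holds, and let $g=f(x,\cdot)/m(x)$. Computing the volume of the ellipsoid $\langle Q\xi,\xi\rangle\le1$ in polar coordinates shows that

$$
g_Q(v)=(\det Q)^{1/2}\langle Qv,v\rangle^{-n/2}
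$$

is a probability density on the fiber. Since $\int g\ln(g/g_Q)\,dv\ge0$,

$$
\ln\det Q\le2\int g\ln g\,dv+n\int g\ln\langle Qv,v\rangle\,dv.
$$

Integrating against $m\,dx$, and using (8) and Jensen's inequality,

$$
H_x\le\ln\Gamma+2H_v+n\ln\int f\,\langle Qv,v\rangle\,d\sigma. \tag{9}
$$

Now consider

$$
Q_h=1-h^{-2}\big(\psi\circ\Phi_h+\psi\circ\Phi_{-h}-2\psi\big).
$$

These functions are nonnegative by the concavity noted above. As $h\to0$, they converge to $\langle Qv,v\rangle$ almost everywhere with respect to $f\,d\sigma$. Since $\sigma$ is invariant,

$$
\int fQ_h\,d\sigma=1+\int\frac{f\circ\Phi_h-f}h\cdot\frac{\psi\circ\Phi_h-\psi}h\,d\sigma.
$$

Fatou's lemma on the left and dominated convergence on the right give

$$
\int f\langle Qv,v\rangle\,d\sigma\le1+\int\dot f\dot\psi\,d\sigma.
$$

Substituting in (9) proves the lemma. ∎

**Lemma 9.** *Every Lipschitz probability density $f$ on $SM$ satisfies*

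$$
\int f\ln f\,d\sigma\le\ln\Gamma+\nu\ln\Big(1+\frac{3\pi\int|\nabla_vf|\,d\sigma+nD\int|\dot f|\,d\sigma}\nu\Big).
$$

*Proof.* It is first claimed that every Lipschitz probability density $g$ on $S^{n-1}$ satisfies

$$
\int g\ln g\,dv\le(n-1)\ln\Big(1+\frac\pi{n-1}\int|\nabla g|\,dv\Big). \tag{10}
$$

For $n=2$, the oscillation of $g$ is at most half its total variation. Hence, $\max g\le1+\pi\int|\nabla g|\,dv$, which gives (10). For $n\ge3$, apply Lemma 8 on the manifold $S^{n-1}$, with $k=0$ and $D=\pi$, to $g$ regarded as a density that does not depend on the heading. Then $H_v=0$, and

$$
\int\dot g\,\dot\psi=\frac1{n-1}\int\langle\nabla g,\nabla\psi\rangle\le\frac{\pi}{n-1}\int|\nabla g|.
$$

This proves the claim.

Apply (10) to $f(x,\cdot)/m(x)$, integrate against $m\,dx$, and use Jensen's inequality. This gives

$$
H_v\le(n-1)\ln\Big(1+\frac\pi{n-1}\int|\nabla_vf|\,d\sigma\Big).
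$$

By Lemma 8,

$$
H_x+H_v\le\ln\Gamma+3H_v+n\ln\Big(1+D\int|\dot f|\,d\sigma\Big).
$$

Since $3(n-1)+n=\nu$, the lemma follows from the concavity of the logarithm. ∎

**Lemma 10.** *Let $w$ be a Lipschitz function satisfying (7), and let $a$ be a value of $w$. Then, for all $t>0$,*

$$
\mu(t):=\sigma\{|w-a|\le t\}\ge\Gamma^{-1}\big(1-e^{-t/\Lambda}\big)^\nu.
$$

*Proof.* Since $w$ is continuous, $\mu(t)>0$. For $\varepsilon>0$, let $S=\{t<|w-a|<t+\varepsilon\}$.

The function $\mathbf 1_S\dot w$ is the derivative along the flow of a piecewise linear function of $w$. Its integral therefore vanishes. Together with (7), this gives

$$
\int_S|\nabla_vw|\,d\sigma\le\frac{\sigma(S)}U,\qquad\int_S|\dot w|\,d\sigma=2\int_S\max\{\dot w,0\}\,d\sigma\le2\sigma(S). \tag{11}
$$

Let $\chi$ equal one where $|w-a|\le t$, equal zero where $|w-a|\ge t+\varepsilon$, and be linear in $|w-a|$ on $S$. Set $f=\chi/\int\chi\,d\sigma$. Then

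$$
\int\chi\,d\sigma\ge\mu(t),\qquad\sigma(S)\le\mu(t+\varepsilon)-\mu(t),\qquad\int f\ln f\,d\sigma\ge-\ln\mu(t+\varepsilon),
$$

where the last inequality is Jensen's. Hence, Lemma 9 and (11) yield

$$
-\ln\mu(t+\varepsilon)\le\ln\Gamma+\nu\ln\Big(1+\frac\Lambda\nu\cdot\frac{\mu(t+\varepsilon)-\mu(t)}{\varepsilon\,\mu(t)}\Big).
$$

Let $\varepsilon\to0$ at a point where $\mu$ is differentiable. With $y=\mu^{1/\nu}$, the result is

$$
y+\Lambda y'\ge\Gamma^{-1/\nu}\quad\text{for almost every }t>0.
$$

The function $e^{t/\Lambda}y$ is nonnegative and nondecreasing, so it is at least the integral of its derivative. Therefore, $y(t)\ge\Gamma^{-1/\nu}(1-e^{-t/\Lambda})$. ∎

*Proof of Theorem 1.* Part (b) is proved first. Let $w$ satisfy (7), and set $t_*=\Lambda\ln(8n)$. By Lemma 10, for every value $a$ of $w$,

$$
\sigma\{|w-a|\le t_*\}\ge\frac1\Gamma\Big(1-\frac{4n-3}{8n}\Big)>\frac1{2\Gamma}.
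$$

Since $SM$ is connected, the values of $w$ form an interval. If its length exceeds $2jt_*$ for an integer $j\ge1$, then $j+1$ equally spaced values give disjoint sets of this form. Hence, $j+1<2\Gamma$. This is false for $j=\lfloor2\Gamma\rfloor$, and it is false for $j=1$ when $k=0$. Therefore, $\max w-\min w\le4\Gamma t_*$, and $\max w-\min w\le2t_*$ when $k=0$. Lemma 6 now gives (b).

For (a), scale so that $V=1$. By Lemma 5, it suffices to consider $d(p,q)<15$. Suppose that some point $y$ has $d(y,q)=17$. Then $2<d(p,y)<32$. Traveling to $y$ by (6), and then to $z'$ by Lemma 5, takes length at most $49+6\pi<68$.

If there is no such point, then $M$ is compact and $D\le34$. Since $U\ge1$, part (b) gives

$$
\tau(z,z')\le4(3\pi+68n)\ln(8n)\cosh^n(34k)\le300\,n\ln(8n)\cosh^n(34k).
$$

In both cases, (a) follows. ∎

### C. Comparison with the unit sphere

Consider Case S with $r\le\frac12$, and let $\delta=2\arcsin r$. On $S^2$, place a target with range $\rho$ and bearing $\theta$ to the left of the vehicle. Let $\ell(\rho,\theta)$ be the length of the $LG$ path to this target that is constructed in Appendix A. It is shown there that $\ell$ is continuous on $\overline\Omega$, is smooth on $\Omega$, and satisfies (4) with equality in the last condition. Further, $\ell(\rho,0)=\rho$, and

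$$
\frac d{d\rho}\ell(\rho,\pi)=1-\frac2{1+U^2\sin^2\rho},\qquad\max_{\overline\Omega}\ell=\ell\Big(\pi-\arcsin\frac1U,\ \pi\Big)=\tau^*\ge\pi. \tag{12}
$$

By Lemma 4, on every $M$ with $\sec\ge1$,

$$
\rho>\delta\quad\Longrightarrow\quad\tau(z,q)\le\ell(\rho,\theta). \tag{13}
$$

To show that equality holds on the sphere, the main theorem of [6] is restated; see also [7].

**Lemma 11.** *On $S^2$, for $r\le\frac12$, an optimal path with free terminal orientation is of type $LG$, $RG$, $LR$, or $RL$, possibly degenerate. In a nondegenerate $LR$ or $RL$ path, the last arc has angle at least $\pi$.*

**Lemma 12.** *On the unit sphere $S^n$, if $r\le\frac12$ and $\rho>\delta$, then $\tau(z,q)=\ell(\rho,\theta)$.*

*Proof.* By (13), only the lower bound is needed. Along an admissible path in $S^n\subset\mathbb R^{n+1}$, let

$$
x_1=\langle q,\mathbf X\rangle,\qquad x_2=\langle q,\mathbf T\rangle,\qquad x_3=|q-x_1\mathbf X-x_2\mathbf T|.
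$$

These functions satisfy, almost everywhere,

$$
x_1'=x_2,\qquad x_2'=-x_1+ux_3,\qquad x_3'=-ux_2, \tag{14}
$$

for a scalar control with $|u|\le U$, taken to be zero where $x_3=0$. The components of a target in the frame $(\mathbf X,\mathbf T,\mathbf N)$ on $S^2$ obey the same linear equations. Hence, it suffices to consider $n=2$.

Take an optimal path, which has at most two segments by Lemma 11. Let $t_1$ be the first time at which $\rho=P(\theta)$; this includes arrival at $q$. On $[0,t_1]$, the function $\ell$ is continuous along the path. Except at finitely many times, it satisfies $\ell'\ge-1$, for the following reasons.

- Where $0<\theta<\pi$, (14) gives $\theta'\ge-B$, and equality holds in the last condition of (4).
- On a geodesic arc with $\theta=0$, one has $\ell'=-1$.
- On a geodesic arc with $\theta=\pi$, the inequality follows from (12).

Hence, $\ell(0)\le t_1+\ell(t_1)$. It remains to show that the rest of the path has length at least $\ell(t_1)$, which is clear if $\rho(t_1)=0$.

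Suppose that $\rho(t_1)>0$. If $\theta(t_1)>\pi/2$, then $\rho(t_1)=\delta$ and $\rho$ is increasing. This would give $\rho<P(\theta)$ slightly earlier, which is impossible. Thus, $0<\theta(t_1)\le\pi/2$. After a reflection, $q$ lies on the left turning circle at an arc angle $\phi\in(0,\pi]$, with $x_3>0$ and $\ell(t_1)=r\phi$.

The rest of the path is itself optimal. Suppose that it is shorter than $r\phi$, which is at most $\pi r\le\pi/2$. By Lemma 11, it is then of type $LG$ or $RG$, with angles $0\le\phi_1<\pi$ and $0\le\phi_2<\pi/2$. By the rotation matrices in [6], an $RG$ path ends at

$$
x_3=-\sqrt{1-r^2}\,\big(r(1-\cos\phi_1)\cos\phi_2+\sin\phi_1\sin\phi_2\big)\le0,
$$

so it misses $q$. An $LG$ path ends on the left turning circle only if $\phi_2=0$, and then its length is $r\phi$. Both cases give a contradiction. ∎

*Proof of Theorem 2.* Part (a) follows from (13) and Lemma 12. Together with (12), these also prove (b) for $\rho>\delta$, including the case of equality.

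Now let $\rho\le\delta$, and note that $\delta=2\arctan(1/U)<2/U$. By Bonnet's theorem, $M$ is compact. If its diameter satisfies $D<6/U$, then Theorem 1(b) with $k=0$ gives

$$
\tau(z,q)\le\frac{2(3\pi+12n)\ln(8n)}U\le\frac{34\,n\ln(8n)}U<\pi.
$$

If $D\ge6/U$, the closed balls of radius $2/U$ about $p$ and $q$ do not cover $M$, since their union has diameter less than $6/U$. Choose $y$ just outside this union, so that $d(p,y)+d(y,q)<6/U$. Two applications of (6) with $k=0$ give $\tau(z,q)\le(6+4\pi)/U<\pi$. Since $\pi\le\tau^*$, part (b) is proved. ∎

### D. Failure under a Ricci curvature bound

Positive Ricci curvature allows a circle factor to shrink slowly over many scales, as in the examples of [18]. A vehicle that starts along the circle must then lose almost all of its angular momentum before it can move away.

*Proof of Theorem 3.* For $\varepsilon>0$ and $\eta\in[0,\pi/2]$, define

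$$
F=(1+\varepsilon^{-2}\sin^2\eta)^{-1/8},\qquad h_1=F\sin\eta,\qquad h_2=F\cos\eta.
$$

Consider the metric

$$
d\eta^2+h_1^2\,g_{S^{n-2}}+h_2^2\,d\beta^2, \tag{15}
$$

where $\beta$ has period $2\pi/F(\pi/2)$. Appendix B shows that (15) is a smooth metric on $S^n$ with $\mathrm{Ric}\ge\frac32$, and that $\partial_\eta h_1\ge\frac34h_2$.

Let the vehicle start at $\eta=0$, heading along $\partial_\beta$. Let $q$ be any point with $\eta=\eta_1$, where $\tan\eta_1=\min\{1,1/(4U)\}$. Set $F_1=F(\eta_1)$, which tends to zero as $\varepsilon\to0$. Consider an admissible path up to the first time $s_1$ at which $\eta=\eta_1$, and define

$$
c=\langle\mathbf T,\partial_\beta\rangle,\qquad\Psi=\langle\mathbf T,h_1\partial_\eta\rangle.
$$

Then $|c|\le h_2$ and $|\Psi|\le h_1\le F_1$. Since $\partial_\beta$ is a Killing field, $c'\ge-Uh_2$.

The field $h_1\partial_\eta$ is smooth for $\eta<\pi/2$. Its covariant derivative has the eigenvalue $\partial_\eta h_1$ in the directions orthogonal to the circle. Along the circle, the eigenvalue is

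$$
\frac{h_1\,\partial_\eta h_2}{h_2}=\partial_\eta h_1-\frac{h_2}{\cos^2\eta}.
$$

Hence, for $\eta\le\eta_1$,

$$
\Psi'\ge\partial_\eta h_1-\frac{c^2}{h_2\cos^2\eta}-Uh_2\tan\eta\ge\frac{h_2}2-2|c|.
$$

Therefore, $J=c+2U\Psi$ satisfies

$$
J'\ge-4U|c|\ge-4U\big(|J|+2UF_1\big),\qquad J(0)=1,\qquad J(s_1)\le(1+2U)F_1.
$$

Take $\varepsilon$ small enough that $(1+2U)F_1<1$. Until $J$ first falls to this value, $J$ is positive, and hence $J+2UF_1\ge e^{-4Us}$. It follows that

$$
s_1\ge\frac1{4U}\ln\frac1{(1+4U)F_1}.
$$

Thus, $\tau(z,q)\to\infty$ as $\varepsilon\to0$, for every fixed $U$. Multiplying the metric by $3/(2(n-1))$ gives $\mathrm{Ric}\ge n-1$. This changes lengths and $U$ by factors that do not depend on $\varepsilon$, so the theorem follows. ∎

## IV. Results and Conclusions

The bounds can be illustrated on smooth closed convex surfaces. By Theorem 1(b), any two configurations on such a surface can be connected within length

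$$
\frac{53}U+23D,
$$

where $D$ is the intrinsic diameter, however thin or pointed the surface is. If the Gaussian curvature is at least one and $U\ge61$, Theorem 2(b) shows that every location is reached within length

$$
\tau^*=\pi+\Big(\frac\pi2-1\Big)r+O(r^3).
$$

The limit $r\to0$ is Bonnet's bound $\pi$ on the diameter.

For $k=0$ and fixed $n$, the dependence on $U$ in Theorem 1 is optimal, since reversing the heading in $\mathbb R^n$ or on a flat torus takes length at least $\pi/U$.

The condition $U>k$ in Theorem 1(a) is also necessary. In hyperbolic space of curvature $-k^2$, let $U\le k$ and place the target directly behind the vehicle. Then $\rho'(0)=1$ and

$$
\rho''\ge k\coth(k\rho)\,(1-\rho'^2)-U.
$$

The right-hand side would be positive near a first zero of $\rho'$, so no such zero exists. Hence, the target is never reached.

In this paper, a lower bound on sectional curvature was shown to control the cost of a turning constraint when $U>k$, whereas a Ricci bound does not when $n\ge4$. The constants in Theorem 1 are not claimed to be optimal. The sharp bound $\tau^*$ was proved for all targets when $U\ge11n\ln(8n)$. Over the whole range $r\le\frac12$, it was proved only for targets farther away than $2\arcsin r$. Future work includes finding the exact range of $r$ for which the sphere is a worst case, and deciding whether the constant in Theorem 1(a) for $k=0$ can be made independent of the dimension.

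## Appendix

### A. Derivation of the length of the $LG$ path

Let the initial frame on $S^2$ be $(e_1,e_2,e_3)$, and let

$$
q=(x_1,x_2,x_3)=(\cos\rho,\ \sin\rho\cos\theta,\ \sin\rho\sin\theta),\qquad(\rho,\theta)\in\overline\Omega.
$$

With arguments taken in $[0,2\pi)$, define

$$
\zeta=rx_1-\sqrt{1-r^2}\,x_3+ix_2,\qquad\alpha(\phi)=\arg(r\cos\phi+i\sin\phi),
$$

$$
\phi_2=\arccos\Big(x_1+\frac{x_3}U\Big),\qquad\phi_1=\arg\zeta-\alpha(\phi_2),\qquad\ell=r\phi_1+\phi_2.
$$

*Regularity.* On $\Omega$, $\sin\theta<U\tan(\rho/2)$, which gives $0<\phi_2<\pi$. On $\overline\Omega$, $\zeta$ is real only if $\theta=\pi/2$ or $\rho\in\{0,\pi\}$. For $\theta=\pi/2$, $\zeta=\sin(\delta/2-\rho)<0$, and for $\rho=\pi$, $\zeta=-r$. The point $\rho=0$ is approached with $x_2\ge0$. Hence, $\ell$ is continuous on $\overline\Omega$ and smooth on $\Omega$.

*The path.* Direct substitution gives

$$
|\zeta|=|r\cos\phi_2+i\sin\phi_2|,\qquad\operatorname{Re}\zeta=r\cos\phi_2-\frac{x_3}{\sqrt{1-r^2}}.
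$$

Thus, $\phi_1>0$ on $\Omega$. By (14) with $u=U$, a left turn keeps $\phi_2$ constant and gives $\zeta'=-i\zeta/r$. After a turn through the angle $\phi_1$, the target therefore has components $(\cos\phi_2,\sin\phi_2,0)$. It is then reached by a great circular arc of length $\phi_2$. Hence, $\ell$ is the length of an $LG$ path to $q$, and $\ell\ge\rho$.

At the start of the turn, $\ell'=-1$, $\rho'=-\cos\theta$, and $\theta'=-B$. Therefore, $\ell_\rho\cos\theta+B\ell_\theta=1$.

*Monotonicity in $\theta$.* Let $(\mathbf X,\mathbf T,\mathbf N)$ be the frame at the end of the turn, and let $\mathbf E=-\sin\phi_2\,\mathbf X+\cos\phi_2\,\mathbf T$. Differentiating $q=\cos\phi_2\,\mathbf X+\sin\phi_2\,\mathbf T$ gives

$$
dq=\mathbf E\,d\ell+Ur\sin\phi_2\,\mathbf N\,d\phi_1.
$$

Since $\partial_\theta q=e_1\times q$ and $q\times\mathbf E=\mathbf N$,

$$
\ell_\theta=\langle\mathbf E,e_1\times q\rangle=\langle e_1,\mathbf N\rangle=r\sqrt{1-r^2}\,(1-\cos\phi_1)\ge0.
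$$

The last equality is an entry of the rotation matrix for a left turn [6].

*The maximum.* For $\theta\in\{0,\pi\}$, one has $\phi_2=\rho$, and

$$
\ell(\rho,0)=\rho,\qquad\ell(\rho,\pi)=\rho+2r(\pi-\alpha(\rho)).
$$

Since $r\alpha'(\rho)=1/(1+U^2\sin^2\rho)$, the derivative in (12) follows. It has the sign of $U\sin\rho-1$. For $r\le\frac12$, $U\sin\delta=2U^2/(1+U^2)>1$. Hence, the maximum over $[\delta,\pi]$ is attained at $\rho=\pi-\arcsin(1/U)$, where

$$
\pi-\alpha=\arctan\frac1{\sqrt{1-2r^2}}.
$$

The maximum is therefore $\tau^*$, and $\tau^*\ge\ell(\pi,\pi)=\pi$.

### B. Derivation of the Ricci curvature of (15)

The function $F$ is smooth, positive, and even about both $\eta=0$ and $\eta=\pi/2$. Further, $\partial_\eta h_1(0)=1$ and $\partial_\eta h_2(\pi/2)=-F(\pi/2)$. With the chosen period of $\beta$, the doubly warped product (15) is therefore a smooth metric on $S^n$ [15].

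Define

$$
b=\frac{\sin^2\eta}{4(\varepsilon^2+\sin^2\eta)}\in\Big[0,\frac14\Big),\qquad\omega=b\cot^2\eta\ge0.
$$

Then $\partial_\eta F=-bF\cot\eta$ and $\partial_\eta b=2b(1-4b)\cot\eta$. In particular, $\partial_\eta h_1=(1-b)h_2$, which lies in $[\frac34h_2,1]$. The sectional curvatures of the coordinate planes are

$$
\begin{aligned}
K_1&=-\frac{\partial_\eta^2h_1}{h_1}=1-b+(3-9b)\,\omega\ \ge\ \tfrac34(1+\omega),\\
K_2&=-\frac{\partial_\eta^2h_2}{h_2}=1-3b+(1-9b)\,\omega\ \ge\ \tfrac14-\tfrac54\omega,\\
K_3&=-\frac{\partial_\eta h_1\,\partial_\eta h_2}{h_1h_2}=(1-b)(1+\omega)\ \ge\ \tfrac34(1+\omega),\\
K_4&=\frac{1-(\partial_\eta h_1)^2}{h_1^2}\ \ge\ 0.
\end{aligned}
$$

The eigenvalues of the Ricci tensor are

$$
(n-2)K_1+K_2,\qquad(n-2)K_3+K_2,\qquad K_1+K_3+(n-3)K_4.
$$

For $n\ge4$, each of them is at least $\frac32$.
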